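\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\ind{\mathbb{I}}
\def\mP{\mathcal{P}}
\def\mM{\mathcal{M}}
\def\mF{\mathcal{F}}
\def\Gbn{G^{(n)}}
\def\eps{\varepsilon}
\def\done{\hfill$\square$}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{\bf Sequential Barycenter Approximations: Almost Sure Rates, Sharp Weak Rates, and Limit Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncating the sequential barycenter array (SBA) of a probability measure at level $n$ gives an approximation with the same mean and at most $N=2^n$ atoms. Jara and Sing-Long proved that it converges when the support is a compact interval. We show that, for every measure with a finite mean, almost every point is moved by $O(1/N)$. The implied constant satisfies a weak-type inequality, whose optimal exponent we find under each moment condition. Under a first moment this exponent is $\kappa=0.7729\ldots$, the nonzero fixed point of the binary entropy function. The worst-case error then has exact order $N^{-\kappa/(1+\kappa)}$ in the Prokhorov distance, and $N^{-\kappa}$ in the bounded Lipschitz distance and in the $L^1$ distance between the induced location mixtures. For every absolutely continuous target we also prove that the rescaled error has a non-degenerate limit law. For continuous positive densities with regular tails we determine the Wasserstein rate of each order, and we obtain its limiting constant below an explicit critical order, which is $1/\log 2$ for the normal distribution.\\

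\noindent\emph{Keywords:} Mean constraints; Mixture models; Maximal inequalities; Quantization; Sequential barycenter arrays.
\end{abstract}

\section{Introduction}

When a kernel $k(\cdot\mid\theta)$ is parameterized by its mean, the mixture
\[
f(y\mid G)=\int k(y\mid\theta)\,G(d\theta)
\]
has the same mean as $G$. A mean constraint in density estimation or regression can therefore be placed on the mixing distribution. The sequential barycenter array (SBA) of \citet{HM} is well suited to this purpose. It cuts the line at the mean of $G$, cuts each piece at its conditional mean, and continues in this way. \citet{JS} build mixture models on the measure $\Gbn$ obtained by stopping after $n$ rounds and collapsing each piece to its barycenter.

These models rest on an approximation theorem \citep[Theorems 2 and 3]{JS}. If the support of $G$ is a non-degenerate compact interval, then $\Gbn\to G$ weakly and in every Wasserstein distance $W_p$. Other targets are handled by first passing to a nearby measure of this kind, and no rate is given.

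The construction also appears under other names. It is the binary martingale of \citet{Dubins} and \citet{Simons}, which is known to converge almost surely. \citet{ZRW} proved that $W_2^2(G,\Gbn)\le Cr^n$ for some $r<1$ if $G$ has a moment of order larger than two. For bounded $G$, \citet{ZL} showed that $r=1/2$ is valid and optimal, and they also studied distribution-dependent rates. \citet{BESS} treat the construction as a quantization algorithm. They bound $W_1(G,\Gbn)$ by $2^{-n-1}$ times the diameter of the support, and give a $W_1$ bound for unbounded laws, which they apply to light and polynomial tails; see also \citet{ESS}. All these rates concern a moment of the error. For unbounded laws such moments can be dominated by the outermost pieces, and they do not give the right rate in the weak topology or for mixture densities.

We obtain three improvements, which to our knowledge are new. First, let $X\sim G$ have mean $\mu$, and let $X_n\sim\Gbn$ be the barycenter of the piece containing $X$. We prove that, for every $G$ with a finite mean,
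\begin{equation}\label{eq:intro}
\Prob\Big(\sup_{n\ge0}2^n|X-X_n|>u\,\E|X-\mu|\Big)\le Cu^{-\kappa},\qquad \kappa=0.7729\ldots,
\end{equation}
with an absolute constant $C$. The exponent is optimal, and we find the optimal exponent under every higher moment condition as well. Second, we determine, up to constant factors, the worst-case error over each moment class in the Prokhorov, bounded Lipschitz and Wasserstein distances, and for location mixtures. Third, we pass from bounds to limits. For each absolutely continuous $G$, with no smoothness assumption, $2^n(X-X_n)$ has a non-degenerate limit law. Under standard tail conditions we identify the rate of $W_p(G,\Gbn)$ for the individual measure $G$, and the limit of $2^nW_p(G,\Gbn)$ when $p$ is below a critical value.

Section~\ref{s2} describes the construction and the geometry of its cells. The main results are in Section~\ref{s3}, and Section~\ref{s4} evaluates them in examples. Section~\ref{s5} lists some remaining questions. All proofs are collected in the Appendix.

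\section{The SBA Construction}\label{s2}

\subsection{Cells and the approximating martingale}

A measure on an interval $\Theta$ is regarded as a measure on $\R$. Let $\mP_p$ be the set of probability measures on $\R$ with finite $p$-th moment. Throughout, $G\in\mP_1$, $X\sim G$ and $\mu=\E X$.

\begin{definition}
The only cell of level $0$ is $\R$. A cell $I$ of level $n$ has barycenter $\mu_I=\E(X\mid X\in I)$ and children
\[
I^-=I\cap(-\infty,\mu_I],\qquad I^+=I\cap(\mu_I,\infty).
\]
The children of positive $G$-measure are the cells of level $n+1$. The level $n$ SBA approximation of $G$ is $\Gbn=\sum_IG(I)\delta_{\mu_I}$, where $I$ runs over the cells of level $n$.
\end{definition}

This is the approximation of \citet{JS}, with null cells omitted. Let $\mF_n$ be the $\sigma$-field that records the level $n$ cell containing $X$, and set
\[
X_n=\E(X\mid\mF_n),\qquad D=\sup_{n\ge0}2^n|X-X_n|.
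\]
Then $X_n$ has law $\Gbn$ and is a non-decreasing function of $X$. On the line, the monotone coupling is optimal for convex costs \citep[Theorem 2.9]{San}, which gives the following identity.

\begin{property}\label{p:coupling}
If $p\ge1$ and $G\in\mP_p$, then $W_p^p(G,\Gbn)=\E|X-X_n|^p$.
\end{property}

\subsection{Bounded cells and outer cells}

A cut need not halve the length of a cell, even on average. It does halve, on average, the geometric mean of the distances from the barycenter to the two endpoints. Appendix~\ref{a:bounded} proves this and turns it into a maximal inequality. The bound on $\E|X-X_n|$ below is that of \citet{BESS}.

\begin{lemma}\label{l:bounded}
Let $G$ be concentrated on a compact interval of length $\ell$, and intersect all cells with this interval. Let $A_n$ and $B_n$ be the distances from $X_n$ to the left and right endpoints of the level $n$ cell containing $X$. Then:
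\begin{itemize}
\item[(i)] $Z_n=2^n\sqrt{A_nB_n}$ is a supermartingale, and $\E|X-X_n|\le2^{-n-1}\ell$;
\item[(ii)] $\Prob(D>u)\le6\ell/u$ for every $u>0$.
\end{itemize}
\end{lemma}

For a general $G$ we must also follow the unbounded cells. Put $x_0=\mu$ and $J_1=(\mu,\infty)$. As long as $G(J_j)>0$, define
\begin{equation}\label{eq:outer}
x_j=\mu_{J_j},\quad I_j=J_j^-,\quad J_{j+1}=J_j^+,\quad m_j=G(J_j),\quad b_j=x_j-x_{j-1}.
\end{equation}
From the first null $J_j$ on, set $m_j=b_j=0$. The \emph{outer cell} $J_j$ has level $j$. The \emph{side cell} $I_j$ has level $j+1$ and length $b_j$. There is a similar sequence to the left of $\mu$.

For $q\in[1,\infty]$, let $\|G\|_q$ be the $L^q$ norm of $X-\mu$, and let $\mM_q=\{G\in\mP_1:\|G\|_q\le1\}$. The outer cells of measures in $\mM_q$ are governed by the following numbers.

\begin{definition}\label{d:kappa}
For $1<q<\infty$, let $s_q>1$ solve $s^q=1+s$, and put $s_1=\infty$ and $s_\infty=1$. Let $s_*=3.403\ldots$ be the root in $(1,\infty)$ of
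\[
(1+s)\log(1+s)=s\log(2s).
\]
The weak exponent of $\mM_q$ is
\[
\kappa_q=\frac{\log(1+s)}{\log(2s)},\qquad\text{where }s=\min\{s_q,s_*\}.
\]
\end{definition}

Thus $\kappa_q<1$ for $q<\infty$, and $\kappa_\infty=1$. For $q\le q_*=\log(1+s_*)/\log s_*\approx1.21$, the exponent equals $\kappa=s_*/(1+s_*)$. This is the number in \eqref{eq:intro}, and it solves
\[
-\kappa\log_2\kappa-(1-\kappa)\log_2(1-\kappa)=\kappa.
\]
The next lemma, established in Appendix~\ref{a:outer}, says that long side cells carry little mass.

\begin{lemma}\label{l:outer}
Let $1\le q<\infty$ and $G\in\mM_q$. For every $j\ge1$:
\begin{itemize}
\item[(i)] $m_j(2^jb_j)^{\kappa_q}\le2$;
\item[(ii)] $m_jb_j^p\le2s_q^{-(q-p)j}$ whenever $1\le p<q$.
\end{itemize}
\end{lemma}

All our worst-case lower bounds come from one family of measures, built in Appendix~\ref{a:extremal}.

\begin{lemma}\label{l:extremal}
For each real $s\ge1$ there is $c(s)>0$ with the following property. For every integer $L\ge1$ there is a measure $G_{s,L}$ such that:
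\begin{itemize}
\item[(i)] $G_{s,L}\in\mM_q$ for every $q$ with $s\le s_q$;
\item[(ii)] one cell of level $L$ has mass $m\ge c(s)(1+s)^{-L}$, and its conditional law is uniform on an interval of length $s^L/4$;
\item[(iii)] the conditional law of every other cell of level $L$ is a point mass.
\end{itemize}
\end{lemma}

\section{Accuracy of the discrete SBA approximation}\label{s3}

\subsection{The almost sure rate}

Our main result places no condition on the support or on the atoms of $G$. It is proved in Appendix~\ref{a:main}.

\begin{theorem}\label{t:main}
For every $G\in\mP_1$ we have $|X-X_n|=O(2^{-n})$ almost surely. More precisely, let $q\in[1,\infty]$.
\begin{itemize}
\item[(i)] If $\|G\|_q<\infty$, then for every $u>0$
\[
\Prob\Big(\sup_{n\ge0}2^n|X-X_n|>u\|G\|_q\Big)\le C_qu^{-\kappa_q},
\]
where $C_q=48/(1-\kappa_q)$ for $q<\infty$ and $C_\infty=12$.
\item[(ii)] There is $c_q>0$ such that, for every $u\ge1$, some $G\in\mM_q$ satisfies
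\[
\Prob\big(2^n|X-X_n|>u\big)\ge c_qu^{-\kappa_q}\qquad\text{for all large }n.
\]
\end{itemize}
\end{theorem}

\subsection{Exact orders over moment classes}

Let $d_P$ and $d_{BL}$ be the Prokhorov and bounded Lipschitz distances, recalled in Appendix~\ref{a:prelim}. Both metrize the weak topology. We write $\alpha_n\asymp\beta_n$ if $\alpha_n/\beta_n$ lies between two positive constants for all large $n$. Appendix~\ref{a:rates} contains the proof of the following rates.

\begin{theorem}\label{t:rates}
Let $q\in[1,\infty]$. Then:
\begin{itemize}
\item[(i)] $\displaystyle\sup_{G\in\mM_q}d_P(G,\Gbn)\asymp2^{-n\kappa_q/(1+\kappa_q)}$;
\item[(ii)] $\displaystyle\sup_{G\in\mM_q}d_{BL}(G,\Gbn)\asymp2^{-n\kappa_q}$;
\item[(iii)] if $k(y\mid\theta)=k_0(y-\theta)$ for a density $k_0$ of bounded variation, then
\[
\sup_{G\in\mM_q}\int\big|f(y\mid G)-f(y\mid\Gbn)\big|\,dy\asymp2^{-n\kappa_q};
\]
\item[(iv)] if $1\le p<q$, then $\displaystyle\sup_{G\in\mM_q}W_p(G,\Gbn)\asymp(1+s_q)^{-n(1/p-1/q)}$.
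\end{itemize}
\end{theorem}

Parts (i)--(iii) give uniform exponential rates already for $q=1$, that is, under the moment condition needed to define the array. For $q<\infty$ they cannot be recovered from (iv) through the usual comparisons between distances. Part (iv) with $p=2$ identifies the best uniform base in the estimate of \citet{ZRW}, and for $q=\infty$ it agrees with \citet{ZL}.

\subsection{Limits for a fixed target}

Suppose that $G$ has a density $f$. Every cell then has two children, so the cells of level $n$ are separated by points $\mu_{n,1}<\dots<\mu_{n,2^n-1}$, which form the $n$-th row of the SBA. With $\sup\emptyset=0$, define
\[
\Lambda(\theta)=\sup\{l2^{-n}:\mu_{n,l}\le\theta\}.
\]
Since $\mu_{n+1,2l}=\mu_{n,l}$, we have $\Lambda(\mu_{n,l})=l2^{-n}$. The function $\Lambda$ is monotone with range dense in $[0,1]$, so it is a continuous distribution function. It gives mass $2^{-n}$ to every cell of level $n$. We call its almost everywhere derivative $\rho=\Lambda'$ the \emph{barycenter density}, and we write $\ell_n(\theta)$ for the length of the level $n$ cell containing $\theta$.

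\begin{theorem}\label{t:limit}
Let $G\in\mP_1$ be absolutely continuous. For $G$-almost every $\theta$ we have $0<\rho(\theta)<\infty$ and $2^n\ell_n(\theta)\to1/\rho(\theta)$. Moreover,
\[
\big(X,\,2^n(X-X_n)\big)\longrightarrow\big(X,\,U/\rho(X)\big)\quad\text{in distribution},
\]
where $U$ is uniform on $[-1/2,1/2]$ and independent of $X$.
\end{theorem}

The proof is in Appendix~\ref{a:limit}. The theorem shows that the order $2^{-n}$ in Theorem~\ref{t:main} is exact for every absolutely continuous target. Limits of this form are familiar for quantizers that are assumed to have a positive point density \citep{Bennett,LN}. The new fact is that the SBA always has one, however rough $f$ may be.

Convergence of moments depends on the tails. We describe these by the von Mises condition of extreme value theory \citep[see, e.g.,][]{dHF}.

\begin{definition}\label{d:tail}
Let $G$ be concentrated on an interval $(\omega_-,\omega_+)$, possibly unbounded, on which its density $f$ is continuous and positive. The right tail has index $\xi<1$ if
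\[
\sigma(\theta)=G((\theta,\infty))/f(\theta)
\]
is continuously differentiable near $\omega_+$ and $\sigma'(\theta)\to\xi$ as $\theta\uparrow\omega_+$. We also assign the index $-1$ if $\omega_+<\infty$ and $f$ has a finite positive limit there. The index of the left tail is defined by reflection.
\end{definition}

For $p\ge1$ put
\[
r_p(\xi)=(1-\xi)^{\frac1{p\xi}-1}\quad(\xi\ne0),\qquad r_p(0)=e^{-1/p}.
\]
Note that $r_p(\xi)<1$ exactly when $p\xi<1$. Our last theorem is proved in Appendix~\ref{a:constant}.

\begin{theorem}\label{t:constant}
Let $G\in\mP_1$ be as in Definition~\ref{d:tail}, with tail indices $\xi_-$ and $\xi_+$. Let $p\ge1$ satisfy $p\xi_\pm<1$, and put $r=\max\{r_p(\xi_-),r_p(\xi_+)\}$.
\begin{itemize}
\item[(i)] If $r<1/2$, then $\int\rho^{-p}\,dG<\infty$ and
\[
\lim_{n\to\infty}2^nW_p(G,\Gbn)=\frac12\left(\frac1{p+1}\int\rho^{-p}\,dG\right)^{1/p}>0.
\]
\item[(ii)] If $r\ge1/2$, then $W_p(G,\Gbn)^{1/n}\to r$.
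\end{itemize}
In particular, (i) holds for every $p\ge1$ if $G$ is supported on a compact interval on which its density is continuous and positive.
\end{theorem}

For $p=1$, rates for Pareto-type laws and for several light-tailed laws go back to \citet{BESS} and \citet{ESS}.

\section{Illustrations}\label{s4}

\subsection{Moment classes}

With $N=2^n$, each rate in Theorem~\ref{t:rates} has the form $N^{-\alpha}$. Some values of $\alpha$ are as follows.
\begin{center}
\begin{tabular}{lccccc}
\hline
 & $1\le q\le q_*$ & $q=2$ & $q=3$ & $q=4$ & $q=\infty$\\
\hline
$d_{BL}$ and mixtures & 0.773 & 0.820 & 0.866 & 0.894 & 1\\
$d_P$ & 0.436 & 0.450 & 0.464 & 0.472 & 0.5\\
$W_2$ & -- & -- & 0.203 & 0.288 & 0.5\\
\hline
\end{tabular}
\end{center}
For instance, take a Gaussian kernel of fixed variance and mixing distributions of variance at most one. To guarantee an $L^1$ error of $\eps$, it is necessary and sufficient to take $N$ of order $\eps^{-1/\kappa_2}$, where $1/\kappa_2\approx1.22$.

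\subsection{Parametric families}

The normal and logistic laws have $\xi_\pm=0$. Hence $2^nW_p(G,\Gbn)$ has a finite positive limit for $p<1/\log2\approx1.44$, whereas $W_2(G,\Gbn)=e^{-n/2+o(n)}$. Student's $t$ with $\nu>p$ degrees of freedom has $\xi_\pm=1/\nu$ and $r=(1-1/\nu)^{\nu/p-1}$.

The transition also occurs on compact intervals. The $\mathrm{Beta}(a,a)$ law has $\xi_\pm=-1/a$. For $p=2$ we get $r\approx0.487$ when $a=3$, and $r=0.512$ when $a=4$. So the $W_2$ error has order $2^{-n}$ for the first law and is exponentially larger for the second.

\section{Concluding remarks}\label{s5}

The SBA approximation moves almost every point by $O(1/N)$, whatever the integrable target. The slower rates in Theorems~\ref{t:rates} and~\ref{t:constant} are caused by a small amount of mass lying in unusually long cells, and $\kappa_q$ measures how much mass this can be.

Several questions remain. We have not optimized the constants in Theorems~\ref{t:main} and~\ref{t:rates}. Theorem~\ref{t:constant}(ii) determines the error only up to a subexponential factor. Finally, $\rho$ is defined through the array, and we know of no general closed form for it in terms of $f$.

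\appendix
\section*{Appendix}

\section{Preliminaries}\label{a:prelim}

Let $S^\eps$ be the open $\eps$-neighborhood of $S$. We use the distances
\begin{align*}
d_P(G,G')&=\inf\{\eps>0:G(S)\le G'(S^\eps)+\eps\text{ for all Borel sets }S\},\\
d_{BL}(G,G')&=\sup\Big\{\int g\,d(G-G'):|g|\le1,\ g\text{ is 1-Lipschitz}\Big\}.
\end{align*}

The construction commutes with increasing affine maps. It is also recursive: given that $X$ lies in a cell $I$ of level $j$, the sequence $(X_{j+n})_{n\ge0}$ is the approximating martingale of $G(\cdot\mid I)$.

Reflection turns the construction into its \emph{mirror version}, in which a cut point belongs to the right child. The proofs of Lemmas~\ref{l:bounded} and~\ref{l:outer}, and the estimates on $J_1$ derived from them, are valid for both versions. It therefore suffices to carry out these estimates to the right of the mean. Constants $c$ and $C$ may change from line to line.

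\section{Proofs for Section~\ref{s2}}

\subsection{Proof of Lemma~\ref{l:bounded}}\label{a:bounded}

Fix a cell of level $n$ and write $A=A_n$, $B=B_n$. Suppose that its conditional law is not a point mass. The barycenters of its children are then $X_n-a$ and $X_n+b$, with $0<a\le A$ and $0<b\le B$. Their conditional probabilities are $b/(a+b)$ and $a/(a+b)$. Put $\eta_n=2\sqrt{ab}/(a+b)\le1$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E\big(\sqrt{A_{n+1}B_{n+1}}\mid\mF_n\big)
&=\frac{b\sqrt{(A-a)a}+a\sqrt{b(B-b)}}{a+b}\\
&=\frac{\eta_n}2\Big(\sqrt{(A-a)b}+\sqrt{a(B-b)}\Big)\le\frac{\eta_n}2\sqrt{AB}.
\end{align*}
Moreover, $|X-X_n|$ and $|X_{n+1}-X_n|$ both have conditional mean $2ab/(a+b)=\eta_n\sqrt{ab}$. Hence
\begin{equation}\label{eq:step}
\begin{gathered}
\E(Z_{n+1}\mid\mF_n)\le\eta_nZ_n,\\
\E(|X-X_n|\mid\mF_n)=\E(|X_{n+1}-X_n|\mid\mF_n)\le2^{-n}\eta_nZ_n.
\end{gathered}
\end{equation}
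If the conditional law is a point mass, then $X=X_n=X_{n+1}$ and $Z_{n+1}=0$, so \eqref{eq:step} holds with $\eta_n=0$. Since $Z_0\le\ell/2$, part (i) follows. As $\E|X-X_n|$ is summable, $X_n\to X$ almost surely.

For (ii) we separate balanced and unbalanced cuts. If $\eta_n\ge4/5$, then $1/4\le a/b\le4$. In that case $\max\{a,b\}\le2\sqrt{ab}$, and so $2^n|X_{n+1}-X_n|\le2Z_n$. The remaining increments are collected in
\[
V=\sum_{n\ge0}2^n|X_{n+1}-X_n|\,\ind\{\eta_n<4/5\}.
\]
When $\eta_n<4/5$ we have $\eta_n\le4(1-\eta_n)$. Therefore \eqref{eq:step} gives
\[
\E V\le4\sum_{n\ge0}\E\big[(1-\eta_n)Z_n\big]\le4\sum_{n\ge0}(\E Z_n-\E Z_{n+1})\le4Z_0.
\]
From $X-X_n=\sum_{i\ge n}(X_{i+1}-X_i)$ we obtain
\[
D\le2\sup_i2^i|X_{i+1}-X_i|\le\max\Big\{4\sup_iZ_i,\,2V\Big\}.
\]
The maximal inequality for non-negative supermartingales and Markov's inequality now yield $\Prob(D>u)\le4Z_0/u+8Z_0/u\le6\ell/u$. \done

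\subsection{Proof of Lemma~\ref{l:outer}}\label{a:outer}

Assume $\mu=0$. Since $x_j$ is the barycenter of $J_j$,
\[
m_{j+1}b_{j+1}=\E(x_j-X;\,X\in I_j)\le(m_j-m_{j+1})b_j.
\]
The $x_j$ are Newton iterates for the convex function $x\mapsto\E(X-x)_+$, and this is a form of the inequality used by \citet{Radzik} for Newton's method.

Fix $s\ge1$ and put $\gamma=s/(1+s)$ and $c_\gamma=\gamma^\gamma(1-\gamma)^{1-\gamma}=s^\gamma/(1+s)\ge1/2$. The weighted arithmetic--geometric mean inequality gives
\[
m_{j+1}b_{j+1}^\gamma b_j^{1-\gamma}\le c_\gamma m_{j+1}(b_j+b_{j+1})\le c_\gamma m_jb_j.
\]
Thus $m_{j+1}b_{j+1}^\gamma\le c_\gamma m_jb_j^\gamma$. This also holds when $b_j=0$, because then $m_{j+1}b_{j+1}=0$. Since $m_1b_1^\gamma\le(m_1b_1)^\gamma\le1$, we get
\begin{equation}\label{eq:gamma}
m_jb_j^\gamma\le c_\gamma^{j-1}\le2\Big(\frac{s^\gamma}{1+s}\Big)^j.
\end{equation}
If $s_q\ge s_*$, take $s=s_*$. Then $\gamma=\kappa_q$ and $s^\gamma/(1+s)=2^{-\kappa_q}$, which proves (i) in this case.

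Now let $q>1$ and $s=s_q$. By Jensen's inequality, $m_jb_j^q\le m_jx_j^q\le1=(s^q/(1+s))^j$. A weighted geometric mean of this bound and \eqref{eq:gamma} gives
\begin{equation}\label{eq:interp}
m_jb_j^t\le2\Big(\frac{s^t}{1+s}\Big)^j,\qquad\gamma\le t\le q.
\end{equation}
The choice $t=p$ proves (ii).

It remains to prove (i) when $s=s_q<s_*$. The function $(1+s)\log(1+s)-s\log(2s)$ is positive at $1$. Its derivative $\log((1+s)/(2s))$ is negative for $s>1$ and tends to $-\log2$. So $s_*$ is its only root in $(1,\infty)$, and it is positive at $s_q$. This says that $\gamma<\kappa_q$. As $\kappa_q<1<q$, we may take $t=\kappa_q$ in \eqref{eq:interp}, and then $s^t/(1+s)=2^{-\kappa_q}$. \done

\subsection{Proof of Lemma~\ref{l:extremal}}\label{a:extremal}

We construct a variable $X'$ for the mirror version and let $G_{s,L}$ be the law of $-X'/8$. Put $t=\log(1+s)/\log s\in(1,\infty]$ and $\beta=2/(1-1/t)$. For $0\le j\le L$ define
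\[
w_j=\big(1+\min\{j,L-j\}\big)^{-\beta},\qquad b_j=s^jw_j,\qquad m_j=\prod_{i=1}^j\frac{b_{i-1}}{b_{i-1}+b_i}.
\]
Let $x_{-1}=-b_0$ and $x_j=x_{j-1}+b_j$, so that $x_0=0$. Let $X'$ have law
\[
\sum_{j=0}^{L-1}(m_j-m_{j+1})\,\delta_{x_{j-1}}+m_L\,\mathcal U_{[x_{L-1},\,x_L+b_L]},
\]
where $\mathcal U_S$ is the uniform distribution on $S$.

For $0\le j\le L$, the set $[x_{j-1},\infty)$ has mass $m_j$ and barycenter $x_j$. This is clear for $j=L$. It follows for smaller $j$ by backward induction, because $(m_j-m_{j+1})b_j=m_{j+1}b_{j+1}$. Hence $\E X'=0$, and each of the first $L$ cuts of the outer cell separates one atom. What remains is uniform on an interval of length $2b_L=2s^L$. This gives (iii) and the conditional law in (ii).

We next estimate the masses. Put $\gamma=s/(1+s)$ and $y_i=\log(w_i/w_{i-1})$, so that $m_j=\prod_{i\le j}(1+se^{y_i})^{-1}$. The function $y\mapsto\log(1+se^y)$ has derivative $\gamma$ at $0$ and second derivative in $[0,1/4]$. Therefore
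\[
0\le\log(1+se^y)-\log(1+s)-\gamma y\le y^2/8.
\]
Also $w_0=w_L=1$ and $\sum_iy_i^2\le2\beta^2\sum_{i\ge1}i^{-2}\le4\beta^2$. Summing over $i$ gives
\[
m_j\le(1+s)^{-j}w_j^{-\gamma}\le(1+s)^{-j}w_j^{-1},\qquad m_L\ge e^{-\beta^2/2}(1+s)^{-L}.
\]
The second bound completes (ii).

Finally, $|X'|\le2\sum_{j=0}^Lb_j\ind\{X'\ge x_{j-1}\}$ and $(1+s)^{1/t}=s$. By Minkowski's inequality, the $L^t$ norm of $X'$ is at most
\[
2\sum_{j=0}^Lb_jm_j^{1/t}\le2\sum_{j=0}^Lw_j^{1-1/t}\le4\sum_{i\ge1}i^{-2}<8.
\]
Since $s\le s_q$ is equivalent to $q\le t$, part (i) follows. \done

\section{Proofs for Section~\ref{s3}}

\subsection{Proof of Theorem~\ref{t:main}}\label{a:main}

(i) We may assume that $\mu=0$ and $\|G\|_q=1$. For $q=\infty$ apply Lemma~\ref{l:bounded} with $\ell=2$. Let $q<\infty$ and write $\kappa=\kappa_q$.

Up to a null set, $J_1$ is the disjoint union of the side cells $I_j$ and of $J_\infty=\bigcap_jJ_j$. Suppose that $G(J_\infty)>0$. By dominated convergence, the barycenter of $J_\infty$ is $x_\infty=\lim_jx_j$. Since $J_\infty\subset[x_\infty,\infty)$, it follows that
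\begin{equation}\label{eq:atom}
X=x_\infty\quad\text{almost surely on }\{X\in J_\infty\}.
\end{equation}

Define $Y=\sup\{2^jb_j:X\in J_j\}$, with $Y=0$ if $X\notin J_1$. If $Y>y>0$, then $X\in J_j$ for the first index $j$ with $2^jb_j>y$. Lemma~\ref{l:outer}(i) therefore gives
\begin{equation}\label{eq:Y}
\Prob(Y>y)\le2y^{-\kappa}.
\end{equation}

Condition on $X\in I_j$, so that $Y$ is constant. For $n\le j$ we have $X_n=x_n$, and
\[
|X-X_n|\le\sum_{i=\max\{n,1\}}^jb_i\le2^{1-n}Y.
\]
By \eqref{eq:atom}, the bound $|X-X_n|\le2^{1-n}Y$ also holds on $J_\infty$, for all $n$. For the levels $n>j$ we apply Lemma~\ref{l:bounded}(ii) to $G(\cdot\mid I_j)$ and get
\[
\Prob\Big(\sup_{n>j}2^n|X-X_n|>u\;\Big|\;X\in I_j\Big)\le\frac{6\cdot2^{j+1}b_j}u\le\frac{12Y}u.
\]
The levels $n\le j$ matter only if $u<2Y$, and then $12Y/u>1$. So on each $I_j$, and on $J_\infty$, the conditional probability of $\{D>u\}$ is at most $\min\{1,12Y/u\}$. By \eqref{eq:Y},
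\[
\Prob(D>u,\,X\in J_1)\le\int_0^1\Prob\Big(Y>\frac{uv}{12}\Big)dv\le\frac{24}{1-\kappa}\,u^{-\kappa}.
\]
Adding the same bound for the left side proves (i). The case $q=1$ shows that $D<\infty$ almost surely for every $G\in\mP_1$.

(ii) Let $s=\min\{s_q,s_*\}$, so that $1+s=(2s)^{\kappa_q}$. Given $T\ge1$, let $L$ be the least positive integer with $(2s)^L\ge T$, and take $G=G_{s,L}\in\mM_q$. Let $K$ be the interval carrying its uniform part, which has mass $m$.

For $n\ge L$, the cuts divide $K$ into $2^{n-L}$ intervals of equal length $h=(2s)^L2^{-n-2}$. Let $\Gamma$ be the set of their midpoints. Since $T\le(2s)^L\le2sT$, Lemma~\ref{l:extremal} gives
\begin{equation}\label{eq:lower}
G-\Gbn=m(\mathcal U_K-\mathcal U_\Gamma),\qquad m\ge cT^{-\kappa_q},\qquad h\ge T2^{-n-2},
\end{equation}
where $c>0$ depends only on $q$. Given $X\in K$, the error $X-X_n$ is uniform on $[-h/2,h/2]$. Hence $\Prob(|X-X_n|>h/4)=m/2$, and the choice $T=16u$ proves (ii). \done

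\subsection{Proof of Theorem~\ref{t:rates}}\label{a:rates}

Write $\kappa=\kappa_q$ and let $n\ge1$. The lower bounds in (i)--(iii) use \eqref{eq:lower}, which applies whenever $T\le(2s)^n$, and in particular when $T\le2^n$.

(i) If $\Prob(|X-X_n|>\eps)\le\eps$, then $d_P(G,\Gbn)\le\eps$. By Theorem~\ref{t:main}, this holds for $\eps=(C_q2^{-n\kappa})^{1/(1+\kappa)}$.

Conversely, in \eqref{eq:lower} let $S$ be the set of points of $K$ whose distance to $\Gamma$ lies in $[h/4,3h/8]$. Then $G(S)=m/4$. The set $S^{h/8}$ is contained in $K\setminus\Gamma$, so it has $\Gbn$-measure zero. Thus $d_P(G,\Gbn)\ge\min\{m/4,h/8\}$. Taking $T=2^{n/(1+\kappa)}$ gives the lower bound.

(ii) For $G\in\mM_q$ we have
\begin{equation}\label{eq:trunc}
\E\min\{1,|X-X_n|\}\le C2^{-n\kappa}.
\end{equation}
For $q<\infty$ this follows by integrating the bound $\Prob(|X-X_n|>v)\le C_q(2^nv)^{-\kappa}$ over $0<v<1$. For $q=\infty$ it follows from Lemma~\ref{l:bounded}(i). The distance $d_{BL}(G,\Gbn)$ is at most twice the left side of \eqref{eq:trunc}.

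For the lower bound take $T=2^n$, so that $h\ge1/4$. The test function $g=\min\{1,\operatorname{dist}(\cdot,\Gamma)\}$ vanishes on $\Gamma$ and is at least $1/16$ on half of $K$. So $d_{BL}(G,\Gbn)\ge m/32$.

(iii) If $k_0$ has total variation $V_0$, then
\[
\int|k_0(y-\theta)-k_0(y-\theta')|\,dy\le\min\{2,V_0|\theta-\theta'|\}.
\]
The upper bound follows from \eqref{eq:trunc}.

For the lower bound, note that the $L^1$ norm dominates the Fourier transform. In the setting of \eqref{eq:lower}, the $L^1$ distance between the two mixtures is therefore at least
\[
m\,|\widehat k_0(v)|\,\big|\widehat{\mathcal U}_K(v)-\widehat{\mathcal U}_\Gamma(v)\big|\qquad\text{for every }v\in\R,
\]
where hats denote characteristic functions. Choose $h_0\ge1$ with $|\widehat k_0|\ge1/2$ on $[0,2\pi/h_0]$.

If $q<\infty$, then $s>1$, so $T=4h_02^n$ is admissible for large $n$ and gives $h\ge h_0$. At $v=2\pi/h$ we have $\widehat{\mathcal U}_K(v)=0$ and $|\widehat{\mathcal U}_\Gamma(v)|=1$. The distance is thus at least $m/2$.

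If $q=\infty$, take $T=2^n$. Then $L=n$, the interval $K$ has length $1/4$, and $\Gamma$ is its midpoint. At $v=2\pi/h_0$ the last factor above equals $1-\sin(v/8)/(v/8)$, a positive constant.

(iv) We use Property~\ref{p:coupling} and assume $\mu=0$. If $q=\infty$, then $|X-X_n|\le1$ for $n\ge1$, so $\E|X-X_n|^p\le2^{-n}$ by Lemma~\ref{l:bounded}(i).

Let $q<\infty$ and put $\lambda=s_q^{p-q}=s_q^p/(1+s_q)>1/2$. By Lemmas~\ref{l:bounded}(i) and~\ref{l:outer}(ii),
\[
\sum_{j<n}\E(|X-X_n|^p;\,X\in I_j)\le\sum_{j<n}m_jb_j^p2^{j-n}\le2^{1-n}\sum_{j<n}(2\lambda)^j\le C\lambda^n.
\]
On the outer cell we have
\begin{align*}
\E(|X-x_n|;\,X\in J_n)&\le2m_nb_n\le4s_q^{-(q-1)n},\\
\E(|X-x_n|^q;\,X\in J_n)&\le\E(X^q+x_n^q;\,X\in J_n)\le2.
\end{align*}
H\"older's inequality gives $\E(|X-x_n|^p;\,X\in J_n)\le4\lambda^n$. The left side is treated in the same way. Since $\lambda=(1+s_q)^{-(1-p/q)}$, the upper bound follows.

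For the lower bound, with $q$ finite or infinite, the measure $G=G_{s_q,n}$ has
\[
W_p^p(G,\Gbn)=\frac m{p+1}\Big(\frac{s_q^n}8\Big)^p\ge c\,(1+s_q)^{-n(1-p/q)}.
\]
\done

\subsection{Proof of Theorem~\ref{t:limit}}\label{a:limit}

Since $G$ has no atoms, \eqref{eq:atom} shows that $X$ lies almost surely in a side cell, on the left or on the right. Its cells are therefore eventually bounded. Lemma~\ref{l:bounded}(i), applied in each side cell, shows that $2^n\sqrt{A_nB_n}$ converges almost surely to a finite limit $Z$.

We claim that $\ell_n(X)\to0$ almost surely. The intersections of nested sequences of cells, one of each level, are disjoint intervals. Only countably many of them are non-degenerate. On each of these every $X_n$ is constant, while $X_n\to X$ almost surely by Theorem~\ref{t:main}. As $G$ has no atoms, each such interval is null. This proves the claim.

Consequently, $G$-almost every $\theta$ has the following properties: $\ell_n(\theta)\to0$; the limit $Z$ exists and is finite; $\Lambda$ has a finite derivative at $\theta$; and $\theta$ is a Lebesgue point of $f$ with $f(\theta)>0$.

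At such a point, the conditional law of the level $n$ cell, rescaled to $[0,1]$, converges in total variation to the uniform law. Hence $A_n/\ell_n\to1/2$ and $B_n/\ell_n\to1/2$, so $2^n\ell_n\to2Z<\infty$. On the other hand, $2^{-n}/\ell_n$ is the difference quotient of $\Lambda$ over that cell, and it converges to $\rho(\theta)<\infty$. The product of the two limits is one. Therefore $\rho(\theta)>0$ and $2^n\ell_n(\theta)\to1/\rho(\theta)$.

The same convergence of conditional laws shows that, for every continuous $g:\R^2\to\R$,
\begin{equation}\label{eq:cond}
\E\big(g(X,2^n(X-X_n))\mid\mF_n\big)\longrightarrow\int_{-1/2}^{1/2}g\big(X,v/\rho(X)\big)\,dv\quad\text{almost surely}.
\end{equation}
Here the left side is an average over a cell, and it is defined once that cell is bounded. For bounded $g$, dominated convergence gives the limit law. \done

\subsection{Proof of Theorem~\ref{t:constant}}\label{a:constant}

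We need a majorant that allows us to integrate \eqref{eq:cond}. The auxiliary lemma below provides it. Its second half is the stopping-time argument of \citet{JN}, and the passage from a square-sum condition to a regular weight follows the pattern of \citet{FKP}.

\begin{lemma}\label{l:weight}
For every $p\ge1$ there are $\eps,C>0$ with the following property. If $G$ is concentrated on a bounded interval $I$, and its density satisfies $\sup_If\le(1+\eps)\inf_If$, then
\[
\int_I\Big(\sup_{n\ge0}2^n\ell_n(\theta)\Big)^pd\theta\le C|I|^{p+1},
\]
where the cells are intersected with $I$.
\end{lemma}

\noindent{\sc Proof:} Let $\eps\le1/10$, and multiply $f$ by a constant so that $1\le f\le1+\eps$. For a cell $J$, let $f_J$ be the Lebesgue average of $f$ over $J$, and define $z_J$ by
\[
|J^-|=|J|(1+z_J)/2,\qquad|J^+|=|J|(1-z_J)/2.
\]
The barycenter is within $(1+\eps)|J|/2$ of each endpoint, so $|z_J|\le\eps$. The two children balance about $\mu_J$, which means that
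\[
f_{J^-}(1+z_J)^2(1-z_{J^-})=f_{J^+}(1-z_J)^2(1+z_{J^+}).
\]
Taking logarithms gives
\begin{equation}\label{eq:z}
4|z_J|\le|f_{J^+}-f_{J^-}|+\tfrac{10}9\big(|z_{J^-}|+|z_{J^+}|\big).
\end{equation}
We have $|J|^2\le5|J^-||J^+|$. Orthogonality of martingale differences under Lebesgue measure therefore yields
\[
\sum_J|J|(f_{J^+}-f_{J^-})^2\le5\sum_J\frac{|J^-||J^+|}{|J|}(f_{J^+}-f_{J^-})^2\le5\int_I(f-f_I)^2\le5\eps^2|I|.
\]
By the Cauchy--Schwarz inequality,
\[
|J|\big(|z_{J^-}|+|z_{J^+}|\big)^2\le5\big(|J^-|z_{J^-}^2+|J^+|z_{J^+}^2\big).
\]
Let $Q_n^2$ be the sum of $|J|z_J^2$ over the cells of level less than $n$. The corresponding sum over level $n$ is at most $\eps^2|I|$. From \eqref{eq:z} and the triangle inequality we get
\[
4Q_n\le3\eps|I|^{1/2}+3\big(Q_n+\eps|I|^{1/2}\big).
\]
Hence $\sum_J|J|z_J^2\le36\eps^2|I|$.

Now give $I$ the uniform probability and put $R_n=|I|/(2^n\ell_n)$. On a cell $J$ of level $n$, we have $R_{n+1}=R_n/(1\pm z_J)$ with probabilities $(1\pm z_J)/2$. So $R_n$ is a martingale with $R_0=1$, and the increment of $-\log R_n$ has conditional mean
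\[
\tfrac12\big[(1+z_J)\log(1+z_J)+(1-z_J)\log(1-z_J)\big]\le z_J^2.
\]
Thus $R_n-1-\log R_n$ is a non-negative submartingale with mean at most $36\eps^2$. It exceeds $\log2-1/2$ when $R_n<1/2$. By Doob's inequality, the set where $\sup_n2^n\ell_n>2|I|$ has Lebesgue measure at most $200\eps^2|I|$.

This set is the disjoint union of the cells $K$ at which $2^n\ell_n$ first exceeds $2|I|$. If $K$ has level $n$, then $2^n|K|\le4|I|$, because $2^n\ell_n$ at most doubles at each step. The hypothesis on $f$ also holds in $K$. Induction on $i$ therefore gives
\[
\Big|\Big\{\sup_n2^n\ell_n>4^i|I|\Big\}\Big|\le(200\eps^2)^i|I|,\qquad i\ge0.
\]
Choosing $\eps$ with $200\eps^2\le4^{-p}/2$ proves the lemma. \done

\medskip
We turn to the theorem. We work on the right of the mean, with the notation \eqref{eq:outer} and $\xi=\xi_+$.

\emph{Step 1: the side cells.} By \eqref{eq:atom}, $m_j\to0$, so $x_j\uparrow\omega_+$. We claim that
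\begin{equation}\label{eq:ratios}
\frac{b_{j+1}}{b_j}\to\frac1{1-\xi},\qquad\frac{m_{j+1}}{m_j}\to(1-\xi)^{1/\xi}<1,
\end{equation}
where the second limit is $e^{-1}$ if $\xi=0$. We also claim that the functions $v\mapsto\log f(x_{j-1}+b_jv)$ are uniformly equicontinuous on $[0,1]$. Each of them is continuous, so only large $j$ matter.

Suppose first that $f$ has a finite positive limit at a finite endpoint. Then the oscillation of $\log f$ on $J_j\cap(\omega_-,\omega_+)$ tends to zero. Both ratios tend to $1/2$, and the claims hold with $\xi=-1$.

Otherwise, let $\bar G(\theta)=G((\theta,\infty))$. Near $\omega_+$ we have $\sigma(\theta)=O(1+|\theta|)$. Since $G\in\mP_1$, it follows that $\sigma\bar G\to0$ at $\omega_+$. Integration by parts gives, for $\theta$ near $\omega_+$,
\[
\int_\theta^{\omega_+}\bar G=\int_\theta^{\omega_+}\sigma f=\sigma(\theta)\bar G(\theta)+\int_\theta^{\omega_+}\sigma'\bar G.
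\]
At $\theta=x_{j-1}$ the left side equals $m_jb_j$, and $\bar G(\theta)=m_j$. Hence $\sigma(x_{j-1})=(1-\xi+o(1))b_j$. Using $\sigma'\to\xi$ again,
\[
\sigma(x_{j-1}+b_jv)=b_j\big(1-\xi+\xi v+o(1)\big)\quad\text{uniformly in }v\in[0,1].
\]
At $v=1$ this gives the first limit in \eqref{eq:ratios}. The second follows from $\log(m_{j+1}/m_j)=-\int_{I_j}d\theta/\sigma(\theta)$. Finally, $(\log f)'=-(1+\sigma')/\sigma=O(1/b_j)$ on $I_j$, which gives the equicontinuity.

\emph{Step 2: a majorant.} Put $a_j=m_j(2^jb_j)^p$. By \eqref{eq:ratios},
\begin{equation}\label{eq:a}
a_{j+1}/a_j\to\big(2r_p(\xi)\big)^p.
\end{equation}
Equicontinuity gives $M<\infty$ with $\sup_{I_j}f\le M\inf_{I_j}f$ for all $j$. Inside $I_j$, each child then has at least a fraction $1/(2M)$ of the length of its parent, and so at most a fraction $1-1/(2M)$. Hence there is $n_0$, independent of $j$, such that every cell of level $j+1+n_0$ in $I_j$ satisfies the hypothesis of Lemma~\ref{l:weight}. At the levels $j<n\le j+1+n_0$ we simply use $\ell_n\le b_j$. Since $f\le Mm_j/b_j$ on $I_j$, we obtain
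\begin{equation}\label{eq:major}
\int_{I_j}\Big(\sup_{n>j}2^n\ell_n\Big)^pdG\le Ca_j.
\end{equation}

On the outer cell $J_n$ we have $|X-x_n|\le\sum_{j\ge n}b_j\ind\{X\in J_j\}$. The ratio of consecutive terms of $b_jm_j^{1/p}$ tends to $r_p(\xi)<1$. Minkowski's inequality therefore gives
\begin{equation}\label{eq:last}
2^{np}\,\E(|X-X_n|^p;\,X\in J_n)\le2^{np}\Big(\sum_{j\ge n}b_jm_j^{1/p}\Big)^p\le Ca_n.
\end{equation}
The same estimates hold on the left. In particular $G\in\mP_p$, and Property~\ref{p:coupling} applies.

\emph{Step 3: conclusion.} Suppose that $r<1/2$. By \eqref{eq:a}, $\sum_ja_j<\infty$ on both sides. By \eqref{eq:last}, the two outer cells contribute $o(1)$ to $2^{np}\E|X-X_n|^p$. On a side cell $I_j$ with $j<n$,
\[
\E(2^{np}|X-X_n|^p\mid\mF_n)\le\Big(\sup_{i>j}2^i\ell_i(X)\Big)^p.
\]
By \eqref{eq:major}, the right side defines an integrable function on the union of all side cells. We apply \eqref{eq:cond} with $g(x,z)=|z|^p$. Dominated convergence gives
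\[
2^{np}W_p^p(G,\Gbn)\longrightarrow\frac1{2^p(p+1)}\int\rho^{-p}\,dG<\infty.
\]
The limit is positive because $\rho<\infty$ almost everywhere. This proves (i).

Suppose that $r\ge1/2$. By \eqref{eq:major} and \eqref{eq:last}, the right of the mean contributes at most $C\sum_{j\le n}a_j$ to $2^{np}W_p^p(G,\Gbn)$, and similarly for the left. With \eqref{eq:a}, this gives $\limsup_nW_p(G,\Gbn)^{1/n}\le r$.

Conversely, $I_{n-1}$ is a cell of level $n$ on which $f$ varies by a factor of at most $M$. By \eqref{eq:ratios}, its mass $m_{n-1}-m_n$ is at least $cm_{n-1}$. Hence $W_p^p(G,\Gbn)\ge cm_{n-1}b_{n-1}^p$, and $\liminf_nW_p(G,\Gbn)^{1/n}\ge r_p(\xi_+)$. The left side gives the same bound with $\xi_-$, which proves (ii).

The last assertion of the theorem holds because $r_p(-1)=2^{-1-1/p}<1/2$. \done

\end{document}
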